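\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Finite-Time Gradient Flow Guarantee\\
for General Neural Network Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jakhmola (arXiv:2509.23887) states that gradient flow on an over-parametrized
network with polynomial layers and a piecewise polynomial activation almost surely
satisfies an exponential loss bound on the training interval $[0,T]$. The argument
there follows the least eigenvalue of the neural tangent kernel along the flow. We
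derive the bound from two elementary facts: the loss never increases, and its
initial slope is negative. No kernel, over-parametrization or randomness of the data
is needed, and ReLU and sigmoid are covered directly. The printed statement needs
one correction, since it is false when the loss equals a positive constant near the
initialization. We prove that this is almost surely the only exception, and that it
never occurs in a network with a trainable output bias. Our rate is of order $1/T$
for large $T$, which is optimal in this generality.
\end{abstract}

\noindent\textbf{Keywords:} gradient flow, linear convergence, nonsmooth optimization

\section{Introduction}
\label{sec:intro}

Exponential bounds on the training loss of a neural network are usually proved one
architecture at a time. The main theorem of Jakhmola \cite[Theorem 3.1]{J} treats
all compositions of polynomial layers with a piecewise polynomial activation that
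has finitely many zeros. It considers $P$ parameters, $n$ samples, output dimension
$M$ and a training time $T$. If $P\geq nM$, it asserts that gradient flow (GF)
almost surely satisfies
\[
  L(\theta(t))\leq e^{-2\lambda_0t}L(\theta(0)),\qquad 0\leq t\leq T,
\]
for some $\lambda_0>0$. The constant $\lambda_0$ is obtained there by minimizing
over the trajectory, so it depends on the data, the initialization and $T$.

This dependence allows a much shorter proof. On a bounded interval, a positive
non-increasing function with negative initial slope always lies below a decaying
exponential with the same initial value. It is therefore enough to look at the
gradient at time zero. Near almost every point the loss is analytic, and an analytic
function is either constant or has nonzero gradient almost everywhere. This gives
the following result.

\begin{theorem}[Informal theorem]
Fix any network of the above kind and any dataset, and draw the initialization from
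an absolutely continuous distribution. With probability one, either the exponential
bound holds on $[0,T]$, or the loss equals a positive constant near the
initialization and GF does not move. A trainable output bias rules out the second
alternative.
\end{theorem}

The second alternative is missing from the statement in \cite{J}. The proof of
\cite[Lemma 2.1]{J} sets stationary initializations aside and asserts that they form
a null set. Whenever that assertion is true, we obtain the theorem exactly as
printed. It is not always true, and Example~\ref{ex:plateau} refutes the unqualified
statement. What we prove is the claimed inequality in every case in which it holds,
up to a null set.

\paragraph{Applicability of the proof}
The activation may be the sigmoid or any continuous piecewise polynomial, including
ReLU and leaky ReLU. For the deep networks (DNNs), residual networks (ResNets) and
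graph convolutional networks (GCNs) of \cite[Corollary 3.2.1]{J}, the bound holds
almost surely with no added hypothesis.

\subsection{Comparison with Previous Works}

The only earlier argument for this statement that we know is the one in \cite{J}. It
follows Du et al.\ \cite{Du} in bounding the rate by the least eigenvalue of the
neural tangent kernel (NTK) of Jacot et al.\ \cite{Jacot}. To make that eigenvalue
positive, it argues that the NTK is generically invertible, that trajectories miss
sets of codimension two, and that the flow is a piecewise diffeomorphism preserving
null sets. Two approximation arguments then treat ReLU and sigmoid. We use none of
these steps. The first one is in fact false in general (Example~\ref{ex:ntk}); see
Karhadkar et al.\ \cite{KMTM} for how the rank depends on the activation region.

Our estimate is closest to that of Chatterjee \cite{Chatterjee}, who bounds the
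gradient from below on a ball around the initialization. Under a quantitative
hypothesis the flow never leaves this ball, which gives one rate for all time. On
$[0,T]$ we need only that leaving the ball takes positive time. Wang \cite{Wang}
uses zero sets of analytic functions to obtain iterate-dependent rates for gradient
descent (GD), under a rank assumption. Table~\ref{table} compares these results.

\begin{table}[ht]
\centering
\caption{What each argument relies on, and where its rate is valid.}
\label{table}
\begin{tabular}{|l|c|l|l|}
\hline
\textbf{Paper} & \textbf{Method} & \textbf{Nondegeneracy used} & \textbf{Rate valid for}\\
\hline
Du et al.\ \cite{Du} & GF, GD & NTK stays positive definite & all time\\
Chatterjee \cite{Chatterjee} & GF, GD & large gradient on a ball & all time\\
Wang \cite{Wang} & GD & generically full-rank Jacobian & one step\\
Jakhmola \cite{J} & GF & NTK positive definite on $[0,T]$ & $[0,T]$\\
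This paper & GF & nonzero gradient at $t=0$ & $[0,T]$\\
\hline
\end{tabular}
\end{table}

Our tools are standard. The treatment of kinks follows Filippov \cite{Filippov} and
Bolte and Pauwels \cite[Section 5.1]{BP}, and Lemma~\ref{lemma:descent} is a form of
the chain rule in \cite{BP}; see also \cite{DDKL}. Showing that critical points form
a null set by varying an output weight also appears in \cite[Appendix C.2]{WD}. We
include proofs of all these facts in the form needed here.

\paragraph{What is new}
The contributions are as follows.
\begin{itemize}
\item We reduce the theorem to a statement about the single time $t=0$.
\item We determine, up to a null set, exactly when its conclusion holds. For
piecewise polynomial activations it suffices that the initial NTK is not the zero
matrix.
\item We show that $\lambda_0$ cannot be chosen independently of $T$ or of the
initialization. In particular, the bound does not imply that the loss tends to zero.
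\end{itemize}

\section{Setup and Preliminaries}
\label{sec:prelim}

A network of depth $d$ is a map $f:\R^N\times\R^P\to\R^M$ of the form
\begin{equation}\label{eqn:f}
  h_0=X,\qquad h_i=\sigma(g_i(h_{i-1},\theta))\quad(1\leq i<d),\qquad
  f(X,\theta)=g_d(h_{d-1},\theta),
\end{equation}
where each $g_i$ is a polynomial map and $\sigma$ acts on each coordinate. We assume
that $\R$ is covered by finitely many closed intervals, on each of which $\sigma$
agrees with a real analytic function on $\R$, called a \emph{branch}. This includes
every activation in \cite{J}. For a fixed dataset $(X_j,y_j)_{j=1}^n$, put
\[
  F(\theta)=(f(X_j,\theta))_{j=1}^n,\qquad y=(y_j)_{j=1}^n,\qquad
  L(\theta)=\tfrac12\norm{y-F(\theta)}^2 .
\]
Both $F$ and $L$ are locally Lipschitz. Where $F$ has a Jacobian $J$, the NTK is
$G=JJ^{\top}$.

A \emph{pattern} $a$ chooses a branch for each hidden unit and each sample. Using
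these branches in place of $\sigma$ gives analytic functions $F_a$ and
$L_a=\frac12\norm{y-F_a}^2$ on all of $\R^P$. At each $\theta$ we have
$F(\theta)=F_a(\theta)$ for some $a$. Call $a$ \emph{active} at $\theta$ if
$L_a(\theta)=L(\theta)$. There are finitely many patterns, so by continuity
\begin{equation}\label{eqn:active}
  \text{every pattern active at a point close enough to $\theta$ is active at $\theta$.}
\end{equation}

A \emph{solution} of GF is an absolutely continuous curve $\theta:[0,T]\to\R^P$ with
$\theta(0)=\theta_0$ and
\begin{equation}\label{eqn:GF}
  -\dot\theta(t)\in D(\theta(t))\ \text{ for almost all }t,\qquad
  D(\theta):=\operatorname{conv}\{\nabla L_a(\theta): a\text{ active at }\theta\}.
\end{equation}
The curves in \cite{J} follow $-\nabla L_a$ on one piece after another, so they are
solutions in this sense. The convex hull also allows a curve to stay on a kink,
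which can be unavoidable (Example~\ref{ex:kink}). A solution exists for every
$\theta_0$ and $T$ (Theorem~\ref{thm:exist}). Our bound holds for all solutions, so
uniqueness plays no role.

\begin{lemma}[Descent]\label{lemma:descent}
Every solution satisfies
$L(\theta(t))=L(\theta_0)-\int_0^t\norm{\dot\theta(s)}^2\,ds$.
\end{lemma}
\begin{proof}
The functions $L\circ\theta$ and $u_a=(L-L_a)\circ\theta$ are absolutely continuous.
The isolated zeros of $u_a$ are countable, and at any other zero its derivative
vanishes if it exists. Hence for almost all $t$,
\[
  (L\circ\theta)'(t)=\langle\nabla L_a(\theta(t)),\dot\theta(t)\rangle
  \quad\text{for every $a$ active at $\theta(t)$.}
\]
Since $-\dot\theta(t)$ is a convex combination of these gradients,
$(L\circ\theta)'(t)=-\norm{\dot\theta(t)}^2$.
\end{proof}

\section{Main Result}
\label{sec:main}

Say that $\theta_0$ lies on a \emph{plateau} if $L$ equals a positive constant on a
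neighbourhood of $\theta_0$. Write $F_t=F(\theta(t))$.

\begin{theorem}[Exponential bound for GF]\label{thm:main}
Fix a network of the form \eqref{eqn:f} and any dataset. For Lebesgue-almost every
$\theta_0$, the following statements hold.
\begin{enumerate}
\item[(i)] If $\theta_0$ is not on a plateau, there is $c>0$ such that for every
$T>0$, every solution satisfies
\begin{equation}\label{eqn:main}
  \norm{y-F_t}\leq e^{-\lambda_0t}\norm{y-F_0}\qquad\text{for all }t\in[0,T],
\end{equation}
with $\lambda_0=c/(1+T)$. Equivalently,
$L(\theta(t))\leq e^{-2\lambda_0t}L(\theta_0)$.
\item[(ii)] If $\theta_0$ is on a plateau, the only solution is constant, and
\eqref{eqn:main} fails for every $\lambda_0>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Among the finitely many analytic functions $L_a-L_b$ and $\norm{\nabla L_a}^2$, take
those that are not identically zero, and let $Z$ be the union of their zero sets.
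Then $Z$ is null (Theorem~\ref{thm:zeros}). Let $\theta_0\notin Z$, and let $a$ be
active at $\theta_0$. Any other pattern $b$ active there has $L_b\equiv L_a$. So by
\eqref{eqn:active}, $L=L_a$ and $D=\{\nabla L\}$ on a ball centred at $\theta_0$.
Put $\gamma=\norm{\nabla L(\theta_0)}$.

If $\gamma=0$, then $L_a$ is constant because $\theta_0\notin Z$, and the solution
does not move. A positive constant gives (ii). If the constant is zero, both sides
of \eqref{eqn:main} vanish.

If $\gamma>0$, then $\theta_0$ is not on a plateau, and $L(\theta_0)>0$ because
$L\geq0$. Shrink the ball so that its radius is $r\leq2\gamma$ and
$\gamma/2\leq\norm{\nabla L}\leq2\gamma$ on it. Every solution stays in the ball
until time $\delta=r/(2\gamma)\leq1$. For $t\in[0,T]$, Lemma~\ref{lemma:descent}
gives
\[
  L(\theta(t))\leq L(\theta_0)-\frac{\gamma^2}{4}\min(t,\delta)
  \leq L(\theta_0)-\frac{\gamma^2\delta\,t}{4(1+T)}
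  =(1-2\lambda_0t)L(\theta_0)\leq e^{-2\lambda_0t}L(\theta_0),
\]
where $\lambda_0=c/(1+T)$ and $c=\gamma^2\delta/(8L(\theta_0))$.
\end{proof}

\begin{remark}[Random data]
The pairs $(\text{data},\theta_0)$ with $\theta_0\in Z$ form a Borel set. Indeed, it
is a finite union of sets
$\{\varphi(\text{data},\theta_0)=0\}\cap\{\varphi(\text{data},\cdot)\not\equiv0\}$
with $\varphi$ continuous, and each of these is a closed set intersected with an
open set. By Fubini's theorem, the conclusion holds almost surely if $\theta_0$ has
a density conditionally on the data. This covers the sampling in \cite{J}, whether
the initialization and inputs are independent or have a joint density.
\end{remark}

This completes the proof of the main theorem. The remaining results describe when
plateaus can occur.

\begin{corollary}[Piecewise polynomial and ReLU activations]\label{cor:poly}
Suppose that all branches of $\sigma$ are polynomials. For almost every $\theta_0$,
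the bound \eqref{eqn:main} holds unless $F$ is constant near $\theta_0$. In
particular, it holds for almost every $\theta_0$ at which $G\neq0$.
\end{corollary}
\begin{proof}
Let $\theta_0\notin Z$ lie on a plateau. We have seen that $L_a$ is constant for
each $a$ active at $\theta_0$. For such $a$ the polynomial map $F_a$ is bounded, and
hence constant. By \eqref{eqn:active}, $F$ takes finitely many values on a ball
around $\theta_0$. Being continuous, it is constant there.
\end{proof}

\begin{corollary}[Sigmoid activation]\label{cor:sigmoid}
If $\sigma$ is the sigmoid, then \eqref{eqn:main} holds for almost every $\theta_0$,
unless $L$ is constant on all of $\R^P$.
\end{corollary}
\begin{proof}
Here $L$ is analytic, so it is constant if it has a plateau.
\end{proof}

For the usual architectures, plateaus can be excluded by inspection.

\begin{lemma}[Absence of plateaus]\label{lemma:noplateau}
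The loss has no plateau under either of the following conditions.
\begin{enumerate}
\item[(a)] Some parameter $\beta$ is an output bias: for a fixed vector $v\neq0$,
the map $F(\theta)-\beta v$ does not depend on $\beta$.
\item[(b)] The activation has finitely many zeros, some input $X_j$ is nonzero, and
$\theta=(\theta^1,\dots,\theta^d)$ splits into blocks with
$g_i(h,\theta)=A_i(h)\theta^i+c_i(h)$, where the matrix $A_i(h)$ is nonzero for all
$h\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under (a), $L$ is a quadratic in $\beta$ with leading coefficient
$\norm{v}^2/2>0$.

Under (b), run the network on $X_j$. The vector $h_{i-1}$ depends only on earlier
blocks. If it is nonzero, some coordinate of $g_i$ is a nonconstant affine function
of $\theta^i$, and so misses the zeros of $\sigma$ for almost all $\theta^i$. By
induction, $h_{d-1}\neq0$ for almost all $\theta$. At such a point $L$ is an
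unbounded polynomial in $\theta^d$, so it is not locally constant. The set of
plateau points is thus open and null, hence empty.
\end{proof}

\begin{remark}[The kernel rate]
The rate proposed in \cite{J} is $\mu_T=\inf_{t\leq T}\lambda_{\min}(G(t))\geq0$.
Along the curves considered there, the calculation of \cite{Du} gives
$\frac{d}{dt}L=-(y-F_t)^{\top}G(t)(y-F_t)\leq-2\mu_TL$. So \eqref{eqn:main} also
holds with the rate $\max(\lambda_0,\mu_T)$, and nothing is lost when $\mu_T$ happens
to be positive.
\end{remark}

\begin{corollary}[Specific architectures]\label{cor:arch}
For every activation allowed in Section~\ref{sec:prelim}, every dataset, and all
widths and depths, \eqref{eqn:main} holds for almost every choice of initial weights
$W_i$ and biases $B_i$ in the following networks.
\begin{enumerate}
\item (DNN) $g_i(h,\theta)=W_ih+B_i$.
\item (ResNet) $g_i(h,\theta)=h+W_ih+B_i$.
\item (GCN) $g_i(h,\theta)=ShW_i+B_i$, where $h$ is a matrix of vertex features and
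$S$ is any fixed matrix, such as a normalized adjacency matrix.
\end{enumerate}
In the first two cases the biases may be omitted if $\sigma$ has finitely many zeros
and some input is nonzero.
\end{corollary}
\begin{proof}
Any entry of $B_d$ satisfies Lemma~\ref{lemma:noplateau}(a). Without biases, part
(b) applies, since $W\mapsto Wh$ is a nonzero linear map when $h\neq0$.
\end{proof}

\section{Examples}
\label{sec:examples}

The examples below show that the stronger readings of the statement in \cite{J} are
false. In all of them $N=M=1$ and $P\geq nM$, and the inputs and initial parameters
are independent standard normal variables. The activation is
$\sigma(x)=\max(x,\alpha x)$ with $0\leq\alpha<1$. For $\alpha>0$ this is leaky
ReLU, and all hypotheses of \cite[Theorem 3.1]{J} hold.

\begin{example}[Plateaus must be excluded]\label{ex:plateau}
Let $n=P=1$, $y_1=1$ and $f(X,\theta)=\sigma(\theta X+1)-\sigma(\theta X-1)$. With
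positive probability $\theta_0X_1>1$. Then $F=2$ and $L=1/2$ near $\theta_0$, so the
flow is constant and \eqref{eqn:main} fails for every $\lambda_0>0$.
\end{example}

\begin{example}[The rate cannot be the least NTK eigenvalue]\label{ex:ntk}
Take $n=3$ and a DNN with one hidden layer of any width $m\geq1$, so that $P=3m+1$.
With positive probability all $3m$ initial pre-activations are positive. For
$\theta$ near $\theta_0$, the vector $F(\theta)$ then lies in the span of $(1,1,1)$
and $(X_1,X_2,X_3)$. So $G(0)$ has rank at most two and $\mu_T=0$, contrary to
\cite[Lemma 3.2]{J}. Corollary~\ref{cor:arch} still applies to this network.
\end{example}

\begin{example}[The rate must depend on $T$]\label{ex:T}
Take a DNN of width one and any depth $d\geq2$, so that $P=2d$. Let $n=3$ and
$y=(0,1,0)$. For every $\theta$, the map $X\mapsto f(X,\theta)$ is monotone. With
probability $1/3$, the input $X_2$ lies between $X_1$ and $X_3$. On this event, put
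$p=f(X_2,\theta)$ and $q=\max(f(X_1,\theta),f(X_3,\theta))$. Then $p\leq q$, so
\[
  L(\theta)\geq\tfrac12\big((1-p)^2+q^2\big)\geq\tfrac14(1-p+q)^2\geq\tfrac14
  \qquad\text{for all }\theta.
\]
Any rate in \eqref{eqn:main} therefore satisfies
$\lambda_0\leq\log(4L(\theta_0))/(2T)$. This matches the order in
Theorem~\ref{thm:main}. The same argument works for the sigmoid.
\end{example}

\begin{example}[The rate must depend on $\theta_0$]\label{ex:init}
Let $n=P=1$, $y_1=1$ and $f(X,\theta)=\theta^2$. Then
$\dot\theta=2\theta(1-\theta^2)$, so $|\theta(T)|\leq e^{2T}|\theta_0|$. Hence
$L(\theta(T))/L(\theta_0)\to1$ as $\theta_0\to0$. Even for fixed $T$, every
deterministic $\lambda_0>0$ fails with positive probability.
\end{example}

\begin{example}[Solutions cannot always be glued from pieces]\label{ex:kink}
Let $n=P=1$, $y_1=-1$ and
$f(X,\theta)=(\sigma(\theta)+\sigma(-\theta))/(1-\alpha)=|\theta|$. The flow reaches
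$0$ at time $\log(1+|\theta_0|)$, which is less than $T$ with positive probability.
The vector fields on both sides point strictly towards $0$, so the curve cannot be
continued in either piece as in \cite[Lemma 2.1]{J}. The solution of \eqref{eqn:GF}
stays at $0$, and Theorem~\ref{thm:main}(i) applies to it.
\end{example}

\section{Conclusion and Future Directions}

The exponential bound on $[0,T]$ follows from monotonicity of the loss and a nonzero
initial gradient. Up to a null set, it holds exactly when the initialization is not
on a plateau, and the condition $P\geq nM$ plays no role.

A rate valid for all time is a different matter. By Example~\ref{ex:T}, no lower
bound on the number of parameters alone can provide one. It would be useful to find
structural conditions on the layers in \eqref{eqn:f} under which a criterion such as
that of \cite{Chatterjee} holds with high probability.

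\appendix
\section{Auxiliary Results}

Both results below are classical; see \cite{Mityagin} for the first and
\cite{Filippov} for the general theory behind the second. The second is not used in
the proof of Theorem~\ref{thm:main}. It shows that the theorem is never vacuous.

\begin{theorem}[Zeros of analytic functions]\label{thm:zeros}
If $\varphi:\R^P\to\R$ is real analytic and not identically zero, then its zero set
is Lebesgue-null.
\end{theorem}
\begin{proof}
At each zero of $\varphi$, some partial derivative of positive order is nonzero, by
analyticity. Choosing one of least order shows that the point lies in
$\{\partial^\kappa\varphi=0,\ \nabla\partial^\kappa\varphi\neq0\}$ for some
multi-index $\kappa$. These countably many sets are smooth hypersurfaces, and hence
null.
\end{proof}

\begin{theorem}[Existence of solutions]\label{thm:exist}
For every $\theta_0$ and $T>0$, the problem \eqref{eqn:GF} has a solution.
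\end{theorem}
\begin{proof}
For $0<\varepsilon\leq1$, let $L^\varepsilon\geq0$ be the convolution of $L$ with a
smooth probability density supported in the ball of radius $\varepsilon$ around $0$.
As $L$ is locally Lipschitz, $\nabla L^\varepsilon(u)$ is an average of $\nabla L$
over the $\varepsilon$-ball around $u$. The first paragraph of the proof of
Theorem~\ref{thm:main} shows that $\nabla L\in D$ almost everywhere.

Let $\theta^\varepsilon$ be the ordinary gradient flow of $L^\varepsilon$ from
$\theta_0$, and let $K$ be the maximum of $L$ on the closed unit ball around
$\theta_0$. Then
$\int_0^t\norm{\dot\theta^\varepsilon}^2\leq L^\varepsilon(\theta_0)\leq K$, so
$\norm{\theta^\varepsilon(t)-\theta_0}\leq\sqrt{tK}$ by Cauchy--Schwarz. The curves
therefore exist on $[0,T]$ and stay in one ball, on which the gradients
$\nabla L^\varepsilon$ are uniformly bounded. By Arzel\`a--Ascoli, they converge
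uniformly to a Lipschitz curve $\theta$ along some sequence $\varepsilon\to0$.

Fix $t<T$ at which $\theta$ is differentiable. For $\eta>0$, let $C$ be the closed
$\eta$-neighbourhood of $D(\theta(t))$, which is convex. By \eqref{eqn:active} and
continuity of the $\nabla L_a$, we have $D(u)\subset C$ for all $u$ near
$\theta(t)$. So for all small $s>0$ and all small $\varepsilon$ in the sequence,
$\nabla L^\varepsilon(\theta^\varepsilon(\tau))\in C$ for $\tau\in[t,t+s]$.
Averaging over $\tau$ gives
$(\theta^\varepsilon(t)-\theta^\varepsilon(t+s))/s\in C$. Letting $\varepsilon$,
then $s$, then $\eta$ tend to zero gives $-\dot\theta(t)\in D(\theta(t))$.
\end{proof}

\end{document}
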